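# THE LIMITS OF THE STOPPING RATIO IN AN INFEASIBLE START METHOD FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible start method of Lin and Saigal reduces the infeasibility $\eta$ faster than the complementarity $t$, and stops when $\eta$ times the size of the iterate is large compared with $t$. We ask what this ratio converges to. We measure size by the trace, and allow any dual pair of order $n\ge2$ in which neither problem is strongly infeasible. Along analytic centers with $t=\eta^{\nu+o(1)}$, $0<\nu<1$, the ratio has a limit whenever $\nu$ is not a fraction with denominator at most $2^{n-1}$, and the limit is constant between such fractions. Over all pairs, these limits are exactly the numbers $0,1,\frac32,\frac74,\frac{15}8,\ldots$ and the points of $[2,\infty]$. If the primal is feasible, the dual is strictly feasible and $\nu<2^{1-n}$, the limit is a rational invariant of the primal constraints. It equals the corank of the feasible set exactly when the singularity degree is at most one, and when it is below 2 it determines the singularity degree. We also show that, with suitable parameters and a large starting point, the stopping test is never met on a feasible pair without duality gap, even if no optimal solution exists.

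**Key words:** Semidefinite programming, Infeasible start, Stopping test, Singularity degree, Mediated sets.

**Abbreviated title:** Limits of the stopping ratio

# 1 Introduction

We study the semidefinite program

$$\inf\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\ldots,m,\ \ X\succeq0\}\tag{1}$$

and its dual

$$\sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ \ S\succeq0\Big\}.\tag{2}$$

The matrices are real symmetric of order $n\ge2$, the $A_i$ are linearly independent, and $A\bullet B=\mathrm{tr}(AB)$. Our standing assumption is that neither problem is strongly infeasible, that is, each affine constraint set is at distance zero from the semidefinite cone.

The method of Lin and Saigal [6] starts from $X_1=S_1=\rho I$. At iteration $k$ the residuals are $\theta_k$ times the initial ones, and $t_k=X_k\bullet S_k/n$. A parameter $\lambda\ge1$ makes $\theta_k$ decrease faster than $t_k$, so that for short steps $t_k$ behaves like a power $\theta_k^\nu$ with $\nu<1$. The method stops, and reports that a prescribed box contains no optimal pair with zero gap, when the Frobenius norm version of

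$$K_k=\frac{\rho\,\theta_k\,\mathrm{tr}(X_k+S_k)}{t_k}\tag{3}$$

exceeds $3n$. We call (3) the *stopping ratio*. It is the quantity that is bounded in the justification of the test [6, Theorem 14].

The test only asks whether the ratio is large. We ask what its value means when it is not, and obtain the following answers. The first three concern exact centers and exponents $\nu\in(0,1)$ that are not fractions with denominator at most $2^{n-1}$.

1. The ratio has a limit, which is constant between consecutive excluded fractions. The limit is infinite above a critical exponent $\nu^*$ and at most $n$ below it. If $\nu^*$ is positive, its denominator is at most $2^{n-1}$ (Theorem 9).
2. The set of all limits is
$$\{2-2^{1-d}:\ d=0,1,2,\ldots\}\ \cup\ [2,\infty].\tag{4}$$
For pairs in which one problem is strictly feasible, the finite limits are exactly the rational points of this set (Theorem 9 and Corollary 12).
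3. Let (1) be feasible, (2) strictly feasible and $\nu<2^{1-n}$. Then the limit is the order to which the largest determinant vanishes on a bounded part of the perturbed feasible set. In particular it does not depend on $C$. A limit $2-2^{1-d}$ forces both the corank and the singularity degree of the feasible set to equal $d$ (Theorem 10).
4. Let both problems be feasible with no duality gap. If $\lambda>2^{n-1}$, $\rho$ is large, and the step and the neighborhood are small as in [6], then the test is never met. The ratio (3) approaches the limit of item 1 up to a relative error of twice the neighborhood width (Theorem 11).

The closest work is that of Sremac, Woerdeman and Wolkowicz [13]. For a nonempty bounded feasible set they follow the determinant maximizer of the perturbed set. They show that all vanishing eigenvalues have the order of the perturbation exactly when the singularity degree is at most one, and they bound the number of distinct rates from below. Part 2 of Theorem 10 is the counterpart of their criterion. The exponent $2^{1-n}$ is that of Sturm's error bound [14], and we use his example for sharpness. Those results bound rates for feasible systems. Here we determine a set of limits exactly, with two independent parameters and without assuming feasibility or boundedness.

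Tsuchiya, Lourenço, Muramatsu and Okuno [15] work under our standing assumption. They study the limiting objective value of methods such as that of Potra and Sheng [11], for which $\nu=1$. The two-parameter surface of centers was introduced for linear programs by Mizuno, Todd and Ye [7]. Haeser, Hinder and Ye [3] showed that multipliers can diverge when feasibility and complementarity are reduced at different rates. Our limit is the constant in that divergence. Puiseux expansions of feasible central paths are studied in [1, 8], and normal forms for degenerate pairs in [10]. The midpoint configurations in our proofs are the mediated sets of Reznick [12], and the bound on their denominators is taken from Wang [16].

Section 2 recalls the method and defines the centers. Section 3 collects four lemmas, and Section 4 finds the asymptotic form of the centers. The main theorems are proved in Section 5. Section 6 solves four test problems that show their sharpness, and Section 7 concludes.

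# 2 The Method and Its Centers

The method has parameters $\rho>0$, $\lambda\ge1$, $0<\alpha<1/\lambda$ and $0<\sigma<\sigma_1<1$.

**Step 0** Put $X_1=S_1=\rho I$, $y^1=0$ and $\theta_1=1$.

**Step 1** Take a step of length $\alpha$ along the Newton direction for $XS=\sigma t_kI$, with both residuals multiplied by $\lambda$. Put $\theta_{k+1}=(1-\alpha\lambda)\theta_k$.

**Step 2** Recenter with the same linear system, leaving the residuals unchanged.

**Step 3** Increase $k$. Stop if $\rho\theta_k(\|X_k\|_F+\|S_k\|_F)>3nt_k$, and otherwise return to Step 1.

The residuals of the $k$th iterate are $\theta_k$ times the initial ones [6, Lemma 5]. Apart from this we use only that, until the method stops,

$$X_k,S_k\succ0,\qquad \|S_k^{1/2}X_kS_k^{1/2}-t_kI\|_F\le\beta t_k,\qquad 1-\alpha\le\frac{t_{k+1}}{t_k}\le1-\alpha(1-\sigma_1),\tag{5}$$

where $\beta<\frac12$. For any $\lambda$ and large $\rho$, Lemmas 11–13 of [6] give (5) when first $\beta$ and then $\alpha$ is chosen small enough. Since $(1-\alpha)^\lambda\ge1-\alpha\lambda$, it follows that

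$$\rho^2\theta_k^{1/\lambda}\le t_k\le\rho^2\theta_k^{\nu_0},\qquad \nu_0=\frac{\log(1-\alpha(1-\sigma_1))}{\log(1-\alpha\lambda)}\in(0,1/\lambda).\tag{6}$$

Comparing the trace with the Frobenius norm, Step 3 does not stop if $K_k\le3n$, and it stops if $K_k>3n^{3/2}$.

Let $L=\{X:A_i\bullet X=0\text{ for all }i\}$, and let $U$ be a symmetric solution of the equations in (1). For $\eta\ge0$ put

$$\mathcal P_\eta=U+\eta I+L,\qquad \mathcal D_\eta=C+\eta I+L^\perp .$$

An *$\eta$-pair* is a pair $(X,S)\in\mathcal P_\eta\times\mathcal D_\eta$ with $X,S\succeq0$. For $k\ge2$, the rescaled iterate $(\tilde X_k,\tilde S_k)=(X_k,S_k)/(1-\theta_k)$ is an $\eta_k$-pair with $\tilde X_k\bullet\tilde S_k=n\tilde t_k$, where

$$\eta_k=\frac{\rho\theta_k}{1-\theta_k},\qquad \tilde t_k=\frac{t_k}{(1-\theta_k)^2},\qquad K_k=\frac{\eta_k\,\mathrm{tr}(\tilde X_k+\tilde S_k)}{\tilde t_k}.\tag{7}$$

The standing assumption says that $\eta$-pairs exist for all $\eta>0$. Adding $\eta I/2$ to both members of an $\eta/2$-pair gives a positive definite $\eta$-pair. Hence [5], for every $t>0$ there is a unique $\eta$-pair with $XS=tI$, and there are $\eta$-pairs with $X\bullet S=0$. We call the former the *center* at $(\eta,t)$, and define

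$$K(\eta,t)=\frac{\eta\,\mathrm{tr}(X+S)}{t}\quad\text{at that center.}$$

A sequence $(\eta,t)$ has *exponent* $x$ if $\eta\to0$ and $\log t/\log\eta\to x$. If $K$ has the same limit in $[0,\infty]$ along all sequences with exponent $x$, we denote that limit by $\kappa(x)$.

Put $N=2^{n-1}$, and let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $N$. The components of $[0,1]\setminus\mathcal F$ are called *cells*. The first cell is $(0,1/N)$.

Finally let

$$R(\eta)=1+\min\{\mathrm{tr}(X+S):\ (X,S)\text{ is an }\eta\text{-pair},\ X\bullet S=0\}.$$

A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$ [2]. So there are $c>0$ and a rational $\nu^*\le1$, the *critical exponent*, such that

$$\eta R(\eta)\sim c\,\eta^{\nu^*}\qquad(\eta\to0).\tag{8}$$

We write $f\asymp g$ if $f/g$ stays between two positive constants. Constants may depend on the data.

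# 3 Basic Results

The first lemma is the usual orthogonality relation of infeasible start methods.

**Lemma 1** *Let $(X,S)$ be an $\eta$-pair and $(X',S')$ an $\eta'$-pair. Put $T=\mathrm{tr}(X+S)$ and $T'=\mathrm{tr}(X'+S')$. Then*

$$X\bullet S'+X'\bullet S+(\eta-\eta')(T-T')=X\bullet S+X'\bullet S'+n(\eta-\eta')^2.\tag{9}$$

*If $X\bullet S=nt>0$ and $0<\eta'<\eta$, then*

$$\frac{\eta R(2\eta)-\eta-n\eta^2}{t}-n\ \le\ \frac{\eta T}{t}\ \le\ \frac{\eta R(\eta')+n\eta^2}{t}+\frac{n\eta}{\eta-\eta'}.\tag{10}$$

**Proof:** The matrix $X-X'-(\eta-\eta')I$ lies in $L$, and $S-S'-(\eta-\eta')I$ lies in $L^\perp$. Expanding their inner product gives (9). For (10), drop the two nonnegative cross terms, and take for $(X',S')$ a minimizer in the definition of $R(2\eta)$ or of $R(\eta')$. ∎

For a matrix $M$ with positive eigenvalues $\mu_i$, let $\psi(M)=\sum_i(\mu_i-1-\log\mu_i)\ge0$.

**Lemma 2** *Let $(X,S)$ be the center at $(\eta,t)$, and let $(X',S')$ be a positive definite $\eta$-pair. Then*

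$$\psi(X^{-1}X')+\psi(S^{-1}S')=\psi(X'S'/t).$$

*If the eigenvalues of $X'S'/t$ satisfy $\sum(\mu_i-1)^2\le\beta^2$ with $0<\beta<\frac12$, then $(1-2\beta)X\preceq X'\preceq(1+2\beta)X$, and likewise for $S'$.*

**Proof:** Use (9) with $\eta'=\eta$ and divide by $t$. This gives $\mathrm{tr}(X^{-1}X')+\mathrm{tr}(S^{-1}S')=n+\mathrm{tr}(X'S'/t)$. Together with $\det X\det S=t^n$, it proves the identity.

For $|u|<1$ we have

$$\frac{u^2}{2(1+|u|)}\le u-\log(1+u)\le\frac{u^2}{2(1-|u|)}.$$

Thus the right side of the identity is at most $\beta^2/(2-2\beta)$. An eigenvalue outside $[1-2\beta,1+2\beta]$ would contribute at least $2\beta^2/(1+2\beta)$ to the left side, and this is larger. ∎

The next lemma follows [12] and [16, Theorem 11].

**Lemma 3** *Let $E_0\subseteq E$ be finite sets of reals. For each $e\in E\setminus E_0$, let $e^-<e<e^+$ be points of $E$ with midpoint $e$. Then there are an integer $1\le q\le2^{|E\setminus E_0|}$ and nonnegative weights $\pi_{ew}\in q^{-1}\mathbb Z$, with $\sum_{w\in E_0}\pi_{ew}=1$, that have the following property. For any function $h$ on $E_0$, the formula $h(e)=\sum_{w\in E_0}\pi_{ew}h(w)$ gives its unique extension to $E$ with $2h(e)=h(e^-)+h(e^+)$ on $E\setminus E_0$.*

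**Proof:** Consider the Markov chain that moves from $e$ to $e^-$ or $e^+$ with equal probability and is absorbed in $E_0$. Repeated upward moves reach $E_0$, so absorption is certain. The equations for the extension therefore have as matrix a nonsingular integer M-matrix with diagonal entries 2. Its determinant $q$ is positive and at most the product of the diagonal entries. The $\pi_{ew}$ are the absorption probabilities, and $q\pi_{ew}$ is an integer by Cramer's rule. ∎

Call a finite list of numbers in $[0,1]$ *mediated* if each entry other than 0 and 1 is the midpoint of two unequal entries. Repetitions are allowed. The next lemma is the source of the gaps in (4).

**Lemma 4** *If a mediated list has sum less than 2 and has $d$ positive entries, these are $1,\frac12,\ldots,2^{1-d}$, and the sum is $2-2^{1-d}$. Each of these numbers, and each rational $r\ge2$, is the sum of a mediated list with at least two entries.*

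**Proof:** The case of no positive entry is clear. Let $v_1>\cdots>v_p$ be the distinct positive values, and let $\Sigma=\sum v_i$. Then $v_1=1$. For $i\ge2$ write $2v_i=u_i+l_i$, with entries $u_i\ge v_{i-1}$ and $l_i\ge0$. Summation gives $2(\Sigma-1)\ge\Sigma-v_p+\sum l_i$, that is,

$$\Sigma\ge2-v_p+\sum_{i\ge2}l_i .$$

If some $l_i$ is positive, or some positive value is repeated, the sum of the list is at least 2. Otherwise $p=d$ and each $2v_i$ with $i\ge2$ is an earlier value. Induction then gives $v_i=2^{1-i}$.

These lists, with two zeros appended, are mediated, and so is $(1,1)$. Now let $r>2$ have denominator $q$. The list $0,\frac1q,\frac2q,\ldots,1$, with further copies of $\frac1q$, can have any large multiple of $\frac1q$ as its sum. Choose the sum $2+2^j(r-2)$ with $j$ large. Halving all entries of a mediated list that contains 0, and appending a 1, gives a mediated list. This operation halves the excess of the sum over 2, so $j$ applications give the sum $r$. ∎

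# 4 Analysis of the Centers

In this section $\nu$ is a fixed rational with $0<\nu<1$ and $\nu\le\nu^*$. We first describe the centers on the curve $t=\eta^\nu$. We then show that this one curve determines their asymptotic form for a whole interval of exponents. A dot denotes $\eta\,d/d\eta$.

**Proposition 5** *After a fixed orthogonal change of basis, there are rationals $e_1,\ldots,e_n$ and a matrix $\bar X\succ0$ such that the centers on $t=\eta^\nu$ satisfy*

$$X_{ij}=\eta^{w_{ij}}(\bar X_{ij}+o(1)),\qquad S_{ij}=\eta^{\nu-w_{ij}}(\bar S_{ij}+o(1)),\tag{11}$$

*where $w_{ij}=(e_i+e_j)/2$ and $\bar S=\bar X^{-1}$.*

**Proof:** The center is semialgebraic in $\eta$, so its entries are convergent Puiseux series. By (8) and (10) with $\eta'=\eta/2$, the ratio $K$ is bounded as $\eta\to0$.

Put $V=X^{-1/2}\dot XX^{-1/2}$. From $S=tX^{-1}$ we get $\dot S=S^{1/2}(\nu I-V)S^{1/2}$. Since $\dot X-\eta I\in L$ and $\dot S-\eta I\in L^\perp$,

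$$t\,V\bullet(\nu I-V)=\dot X\bullet\dot S=\eta\,\mathrm{tr}(\dot X+\dot S)-n\eta^2.\tag{12}$$

Here $\mathrm{tr}\,\dot X=V\bullet X$ and $\mathrm{tr}\,\dot S=(\nu I-V)\bullet S$. For $\eta\le1$ it follows that

$$\|V\|_F^2\le\sqrt n\,\|V\|_F+K(\|V\|_F+1)+n .$$

Hence $V$ is bounded.

A suitable power of $\eta$ times $X$ is analytic in a root of $\eta$. By Rellich's theorem [4, Chapter II, §6], $X=Q\Lambda Q^T$ with $Q$ orthogonal and analytic in that root, and $\Lambda$ diagonal with Puiseux entries $\Lambda_i\sim c_i\eta^{e_i}$, $c_i>0$. Change the basis so that $Q(0)=I$.

The matrix $\Omega=Q^T\dot Q$ is skew-symmetric and vanishes at $\eta=0$. For $i\ne j$,

$$(Q^TVQ)_{ij}=\Omega_{ij}\,\frac{\Lambda_j-\Lambda_i}{\sqrt{\Lambda_i\Lambda_j}} .$$

Therefore $\Omega_{ij}=O(\eta^{|e_i-e_j|/2})$ for all $i,j$. Write $Q=\sum_{r\ge0}Q_r\eta^r$ and $\Omega=\sum_{s>0}\Omega_s\eta^s$. The equation $\dot Q=Q\Omega$ reads

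$$rQ_r=\sum_{0<s\le r}Q_{r-s}\Omega_s .$$

By induction and the triangle inequality, $(Q_r)_{ij}=0$ whenever $|e_i-e_j|>2r$.

Let $D=\mathrm{diag}(\eta^{e_i})$. We have shown that $H=D^{-1/2}QD^{1/2}$ is bounded. It is a Puiseux series with determinant 1, so it has a nonsingular limit. Thus $D^{-1/2}XD^{-1/2}=H(D^{-1}\Lambda)H^T$ has a positive definite limit $\bar X$. Inversion gives the formula for $S$. ∎

We call $e_1,\ldots,e_n$ the *orders*, and the four distinct numbers $\nu-1,\ 0,\ \nu,\ 1$ the *anchors*. Write the Puiseux expansions as

$$X=\sum_wX^{[w]}\eta^w,\qquad S=\sum_wS^{[w]}\eta^{\nu-w},$$

with absent coefficients equal to zero. Comparing coefficients in the linear constraints gives

$$\begin{array}{lll}X^{[0]}\in U+L,& X^{[1]}\in I+L,& X^{[w]}\in L\ \text{ otherwise},\\[2pt] S^{[\nu]}\in C+L^\perp,& S^{[\nu-1]}\in I+L^\perp,& S^{[w]}\in L^\perp\ \text{ otherwise}.\end{array}\tag{13}$$

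By (11),

$$X^{[w]}_{ij}=0\ \text{ if }w<w_{ij},\qquad S^{[w]}_{ij}=0\ \text{ if }w>w_{ij},\tag{14}$$

and for $w=w_{ij}$ these entries are $\bar X_{ij}$ and $\bar S_{ij}$. Consequently

$$g(w):=X^{[w]}\bullet S^{[w]}=\sum_{(i,j):\,w_{ij}=w}\bar X_{ij}\bar S_{ij}.\tag{15}$$

**Lemma 6** *If $w$ is not an anchor, then $g(w)=0$. Every order that is not an anchor is the midpoint of two unequal orders, and all orders lie in $[\nu-1,1]$. For $w\in\{\nu-1,1\}$, we have $g(w)\ge1$ if $w$ is an order, and $g(w)=0$ if it is not.*

**Proof:** The first claim follows from (13). Let $w$ be an order that is not the midpoint of two unequal orders, and let $B=\{i:e_i=w\}$. Then (15) gives $g(w)=\bar X_{BB}\bullet\bar S_{BB}$. As $\bar S_{BB}\succeq(\bar X_{BB})^{-1}$, this is at least $|B|$, so $w$ is an anchor. This applies in particular to the largest and the smallest order. Finally, if $w\in\{\nu-1,1\}$ is not an order, the sum in (15) is empty. ∎

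We now let the exponent vary. To the four anchors attach the affine functions $x-1,\ 0,\ x,\ 1$ of a variable $x$. Apply Lemma 3 to the set $E$ of orders, with $E_0$ the set of anchors in $E$. If $E\ne E_0$, the two extreme orders lie in $E_0$. So in all cases $q\le2^{n-2}$.

Averaging the anchor functions with the weights $\pi$ attaches to each order $e_i$ an affine function

$$\ell_i(x)=a_i+s_ix,\qquad a_i,s_i\in q^{-1}\mathbb Z,\qquad0\le s_i\le1 .$$

Uniqueness in Lemma 3 gives $\ell_i(\nu)=e_i$. Let $\mathcal W$ be the set consisting of the four anchor functions and all $\ell_{ij}=(\ell_i+\ell_j)/2$.

The difference of two distinct members of $\mathcal W$ has the form $(p_0+p_1x)/(2q)$, with integers $p_0,p_1$ and $|p_1|\le2q\le N$. Hence distinct members of $\mathcal W$ do not agree at any point of a cell.

**Proposition 7** *Suppose $\nu\notin\mathcal F$. Let $J\subseteq(0,1)$ be an open interval containing $\nu$ on which distinct members of $\mathcal W$ never agree, for instance the cell of $\nu$. Put $D=\mathrm{diag}(\eta^{a_i}t^{s_i})$. Along every sequence with exponent in $J$, the centers satisfy*

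$$D^{-1/2}XD^{-1/2}\to\bar X,\qquad t^{-1}D^{1/2}SD^{1/2}\to\bar S.\tag{16}$$

*Moreover $\kappa(x)=g(1)+g(\nu-1)$ for all $x\in J$.*

**Proof:** For $\ell(x)=a+sx$ write $z^\ell=\eta^at^s$. Define

$$\hat X=\sum_{\ell\in\mathcal W}z^\ell\,X^{[\ell(\nu)]},\qquad \hat S=\sum_{\ell\in\mathcal W}t\,z^{-\ell}\,S^{[\ell(\nu)]}.$$

The map $\ell\mapsto\ell(\nu)$ is injective on $\mathcal W$. The multipliers of $X^{[0]}$ and $X^{[1]}$ are $1$ and $\eta$, and so are those of $S^{[\nu]}$ and $S^{[\nu-1]}$. By (13), $\hat X\in\mathcal P_\eta$ and $\hat S\in\mathcal D_\eta$ for all $\eta,t>0$.

The set $\mathcal W$ is ordered in the same way at every point of $J$. If $\ell>\ell'$ in this order, then $z^\ell/z^{\ell'}\to0$ along a sequence with exponent in $J$. By (14), only terms with $\ell\ge\ell_{ij}$ contribute to $\hat X_{ij}$, and only terms with $\ell\le\ell_{ij}$ contribute to $\hat S_{ij}$. Thus

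$$\hat X_{ij}=z^{\ell_{ij}}(\bar X_{ij}+o(1)),\qquad \hat S_{ij}=t\,z^{-\ell_{ij}}(\bar S_{ij}+o(1)).$$

This is (16) for $(\hat X,\hat S)$. So these matrices are eventually positive definite, and $\hat X\hat S/t$ is similar to a matrix tending to $\bar X\bar S=I$. Lemma 2, with $\beta$ tending to zero, transfers (16) to the centers.

On $(0,1)$ we have $x-1\le\ell_i(x)\le1$, with equality only when $e_i=\nu-1$ or $e_i=1$ respectively. Hence (16) gives

$$\eta X/t\to X^{[\nu-1]},\qquad \eta S/t\to S^{[1]}.\tag{17}$$

These limits are the principal blocks of $\bar X$ and $\bar S$ on $\{i:e_i=\nu-1\}$ and $\{i:e_i=1\}$, padded with zeros. By (13), $S^{[1]}\in L^\perp$ and $X^{[1]}-I\in L$, so $\mathrm{tr}\,S^{[1]}=g(1)$. In the same way $\mathrm{tr}\,X^{[\nu-1]}=g(\nu-1)$. ∎

The limit appears to depend on the matrix $\bar X$. The next result shows that it does not, unless both limits in (17) are nonzero.

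**Corollary 8** *Let $\nu\notin\mathcal F$.*

1. *If $1$ and $\nu-1$ are both orders, then $\kappa(\nu)\ge2$.*
2. *If $\nu-1$ is not an order, then $(a_i)$ is a mediated list with sum $\kappa(\nu)$. This is the case when (2) is strictly feasible.*
3. *If $1$ is not an order, then $(-a_i)$ is a mediated list with sum $\kappa(\nu)$. This is the case when (1) is strictly feasible.*

**Proof:** Part 1 follows from Lemma 6 and Proposition 7.

Since $\bar X\bar S=I$, we have $\sum_j\bar X_{ij}\bar S_{ij}=1$ for each $i$. Therefore

$$\sum_i\ell_i(x)=\sum_{i,j}\bar X_{ij}\bar S_{ij}\,\ell_{ij}(x)=\sum_{\ell\in\mathcal W}g(\ell(\nu))\,\ell(x)=g(1)+g(\nu)\,x+g(\nu-1)(x-1).$$

The second equality uses (15) and the injectivity of $\ell\mapsto\ell(\nu)$, and the third uses Lemma 6. At $x=0$ we obtain

$$g(1)-g(\nu-1)=\sum_ia_i .$$

Suppose $\nu-1$ is not an order. Then $g(\nu-1)=0$, so $\kappa(\nu)=\sum a_i$. Write $a_i=a(e_i)$. The function $a$ is the extension in Lemma 3 of a function with values in $\{0,1\}$, so its values lie in $[0,1]$. Given a value $v\in(0,1)$, let $e$ be the largest order with $a(e)=v$. It is not an anchor, and $a(e^+)\ne v$. So $v$ is the midpoint of the unequal entries $a(e^-)$ and $a(e^+)$, and the list is mediated. If $1$ is not an order, the same argument applies to $-a$.

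If $1$ is an order, then $S^{[1]}$ is a nonzero positive semidefinite element of $L^\perp$. By (14), its support is disjoint from that of $X^{[0]}$. So it is orthogonal to $X^{[0]}+L=\mathcal P_0$, and (1) is not strictly feasible. Likewise, if $\nu-1$ is an order, then $X^{[\nu-1]}$ is orthogonal to $S^{[\nu]}+L^\perp=\mathcal D_0$, and (2) is not strictly feasible. ∎

# 5 Main Convergence Theorems

We begin with the result for arbitrary pairs.

**Theorem 9** *Suppose that neither (1) nor (2) is strongly infeasible.*

1. *The limit $\kappa(x)$ exists for every $x\in(0,1)\setminus\mathcal F$ and is constant on each cell. For such $x$, it is infinite if $x>\nu^*$ and at most $n$ if $x<\nu^*$.*
2. *Either $\nu^*\le0$ or $\nu^*\in\mathcal F$. If both problems are feasible and their optimal values agree, then $\nu^*\ge2^{1-n}$.*
3. *The value of $\kappa$ on each cell belongs to the set (4). If it is finite and one of the problems is strictly feasible, it is rational.*

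**Proof:** For $x\in(0,1)$ with $x>\nu^*$, (8) and the left inequality of (10) give $\kappa(x)=\infty$. A cell that meets $(0,\nu^*]$ contains a rational $\nu\le\nu^*$. By Proposition 7, $\kappa$ is finite and constant on that cell. These two facts show that no cell contains $\nu^*$, which is the first claim of part 2.

For $x<\nu^*$, use the right inequality of (10) with $\eta'=\epsilon\eta$. It gives $\kappa(x)\le n/(1-\epsilon)$ for each $\epsilon\in(0,1)$. This completes part 1.

Let both problems be feasible with equal values. For each $\epsilon>0$ there is a $0$-pair with $X'\bullet S'\le\epsilon$. By (9),

$$\eta(R(\eta)-1-T')\le\epsilon+n\eta^2 .$$

So $\eta R(\eta)\to0$ and $\nu^*>0$. The least positive element of $\mathcal F$ is $2^{1-n}$, which completes part 2.

Part 3 follows from Corollary 8 and Lemma 4, since the $a_i$ are rational. ∎

Next we identify the value on the first cell. Let (1) have a feasible point $X^0$. For $r>\mathrm{tr}\,X^0$, define $\omega$ by

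$$\max\{\det X:\ X\in\mathcal P_\eta,\ X\succeq0,\ \mathrm{tr}\,X\le r\}\asymp\eta^{\omega}\qquad(\eta\to0).\tag{18}$$

The exponent exists because the maximum is positive and semialgebraic for small $\eta$. It does not depend on $r$: a fixed convex combination with $X^0+\eta I$ meets any smaller admissible trace bound and loses at most a constant factor in the determinant. Thus $\omega$ depends only on the constraints of (1).

The *corank* $d$ is $n$ minus the largest rank of a feasible matrix. The *singularity degree* is the least number of facial reduction steps needed to reach the minimal face containing the feasible set [13, 14]. It is at most $d$, and it is zero only when $d=0$. It is at most one exactly when some $Z\succeq0$ of rank $d$ is orthogonal to $\mathcal P_0$.

We use the following form of Sturm's bound ([14], see also [13, Fact 2.3]). Suppose the feasible set is not $\{0\}$ and has singularity degree $j\ge1$. If $X(\eta)\succeq0$ is bounded and within $O(\eta)$ of $\mathcal P_0$, then its compression to the common null space of the feasible matrices is $O(\eta^{2^{1-j}})$.

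**Theorem 10** *Let (1) be feasible and (2) strictly feasible.*

1. *For $0<x<2^{1-n}$ we have $\kappa(x)=\omega$.*
2. *We have $\omega\le d$, with equality exactly when the singularity degree is at most one. In that case $\nu^*\ge\frac12$, and $\kappa(x)=d$ for all $0<x<\frac12$.*
3. *If $\omega<2$, then $\omega=2-2^{1-d}$ and the singularity degree is $d$.*

**Proof:** The optimal values agree by strong duality, so $\nu^*\ge1/N$. Apply Section 4 with a rational $\nu$ in the first cell. By Corollary 8, $(a_i)$ is mediated, and $\kappa=\sum a_i$ on that cell.

Take $t=\eta^x$ with $0<x<1/N$. By (16), the center $X$ is bounded and $\det X\asymp\eta^\kappa t^{\sum s_i}$. Hence $\omega\le\kappa+nx$.

Let $X'$ be any matrix admitted in (18), and let $S^0$ be dual feasible. Apply (9) to the center and the $\eta$-pair $(X',S^0+\eta I)$. This gives $X'\bullet S=O(1)$, that is, $\mathrm{tr}(X^{-1}X')=O(1/t)$. So

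$$X'\preceq O(1/t)\,X.\tag{19}$$

Taking determinants gives $\omega\ge\kappa-nx$. Since $\kappa$ is constant on the cell, letting $x\to0$ proves part 1.

We claim that the common null space of the feasible matrices is spanned by the coordinates with $a_i>0$, so that there are exactly $d$ of them. If $X^0$ is feasible, (19) with $X'=X^0+\eta I$ gives $X^0_{ii}=O(\eta^{a_i-x})$. Taking $x$ small shows that $X^0_{ii}=0$ when $a_i>0$. For the converse, consider

$$X^\circ=\sum_{\ell\in\mathcal W,\ \ell(0)=0}z^\ell\,X^{[\ell(\nu)]}.$$

This matrix depends only on $t$, and lies in $\mathcal P_0$ by (13). A term contributes to its $(i,j)$ entry only if $\ell\ge\ell_{ij}$ on the first cell, which forces $a_i=a_j=0$. For such $i,j$ the entry is $t^{(s_i+s_j)/2}(\bar X_{ij}+o(1))$ as $t\to0$. So for small $t$ the matrix $X^\circ$ is feasible and is positive definite on the coordinates with $a_i=0$. The claim follows.

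Thus $\omega=\sum a_i\le d$. If equality holds, every positive $a_i$ is 1, and for these indices $e_i=1$. Then $S^{[1]}\succeq0$ has rank $d$, and it is orthogonal to $\mathcal P_0$ by the proof of Corollary 8. Conversely, let $Z\succeq0$ of rank $d$ be orthogonal to $\mathcal P_0$. Then $Z\bullet X'=\eta\,\mathrm{tr}\,Z$ on $\mathcal P_\eta$. Hadamard's inequality, in an eigenbasis of $Z$, gives $\det X'=O(\eta^d)$ in (18). So $\omega=d$.

In this case each member of $\mathcal W$ has one of the forms

$$x-1,\qquad sx\ \ (0\le s\le1),\qquad \tfrac12+sx\ \ (0\le s\le\tfrac12),\qquad1 .$$

No two distinct such functions agree in $(0,\frac12)$. Proposition 7 gives $\kappa=d$ on this interval. Since $\kappa$ is infinite above $\nu^*$, we get $\nu^*\ge\frac12$. This proves part 2.

Let $\omega<2$. By Lemma 4 the positive $a_i$ are $1,\frac12,\ldots,2^{1-d}$, so $\omega=2-2^{1-d}$. If $d=0$ there is nothing more to prove. Otherwise the list also contains a zero, because it is mediated and $n\ge2$. So the feasible set is not $\{0\}$. Let $j$ be the singularity degree and choose $i$ with $a_i=2^{1-d}$. Sturm's bound, applied to $X_{ii}\asymp\eta^{a_i+s_ix}$, gives $2^{1-d}+x\ge2^{1-j}$ for all small $x>0$. Hence $j\ge d$, and so $j=d$. ∎

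We now return to the iterates.

**Theorem 11** *Suppose that neither problem is strongly infeasible, and that the iterates satisfy (5) until the method stops.*

1. *If $\lambda\nu^*\ge1$, then for all sufficiently large $\rho$ the test in Step 3 is never met. This applies to every feasible pair without duality gap when $\lambda\ge2^{n-1}$.*
2. *If $\nu^*<\nu_0$, the test is met after finitely many iterations.*
3. *Suppose that the test is never met, and that $\kappa(x)$ has a constant finite value $\kappa$ on $[\nu_0,1/\lambda]\subset(0,1)$. Then every limit point of $K_k$ lies in $[(1-2\beta)\kappa,(1+2\beta)\kappa]$, and*
$$\frac{C\bullet X_k-b^Ty^k}{X_k\bullet S_k}=1-\frac{K_k}{n}+o(1).\tag{20}$$
*The hypothesis on $\kappa$ holds if $\nu^*>0$ and $\lambda>2^{n-1}$. It also holds for $\lambda>2$ in the equality case of Theorem 10(2).*

**Proof:** We drop the index $k$ from $\eta_k$ and $\tilde t_k$.

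For part 1, let $\rho\ge1$. Since $\theta_k=\eta/(\rho+\eta)$ and $1/\lambda\le\nu^*\le1$, (6) and (7) give

$$\tilde t\ge(\rho+\eta)^{2-\nu^*}\eta^{\nu^*}\ge\max\{\eta^2,\ \rho\eta,\ \rho\eta^{\nu^*}\}.$$

Fix a small $\bar\eta>0$ and put $\eta'=\min\{\eta/3,\bar\eta\}$. By (8), $\eta R(\eta')\le c'\max\{\eta,\eta^{\nu^*}\}$ for all $\eta>0$, where $c'$ does not depend on $\rho$. Now (10) gives

$$K_k\le c'/\rho+n+\tfrac32n ,$$

which is at most $3n$ for large $\rho$. The second sentence of part 1 follows from Theorem 9(2).

For part 2, suppose the test is never met. Then $\eta\to0$ and $\tilde t=O(\eta^{\nu_0})$. Since $\nu^*<\nu_0<1$, the left inequality of (10) gives $K_k\to\infty$. This contradicts $K_k\le3n^{3/2}$.

For part 3, (6) shows that the limit points of $\log\tilde t/\log\eta$ lie in $[\nu_0,1/\lambda]$. Passing to subsequences, we get $K(\eta,\tilde t)\to\kappa$. By (5) and Lemma 2, $K_k/K(\eta,\tilde t)$ lies between $1-2\beta$ and $1+2\beta$.

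Put $\tilde y=y^k/(1-\theta_k)$. The matrix $\tilde X_k-\eta I$ and the pair $(\tilde y,\tilde S_k-\eta I)$ satisfy the linear equations of (1) and (2). Therefore

$$C\bullet\tilde X_k-b^T\tilde y=(n-K_k)\tilde t+n\eta^2+\eta\,\mathrm{tr}\,C .$$

As $\eta/\tilde t\to0$ and $\theta_k\to0$, this gives (20). The last two assertions follow from Theorems 9 and 10. ∎

# 6 Examples

## 6.1 Test Problems

**1. Prescribed rational limits.** Let $a_1,\ldots,a_n$ be a mediated list and let $C=I$. For each value $v\in(0,1)$ in the list, fix indices $j,k$ with $a_j<v<a_k$ and $a_j+a_k=2v$. Impose

$$X_{ii}=1\ \text{ if }a_i=0,\qquad X_{ii}=0\ \text{ if }a_i=1,\qquad X_{ii}=2nX_{jk}\ \text{ if }a_i=v .$$

The primal has a diagonal feasible point, and the dual is strictly feasible. In $\mathcal P_\eta$ each right hand side is increased by $\eta$. We show that $\omega=\sum a_i$. Let $\eta\le1$.

Put $X_{jk}=X_{kj}=\eta^v/(2n)$ for the chosen pairs, and set the other off-diagonal entries to zero. With $D=\mathrm{diag}(\eta^{a_i})$, diagonal dominance gives $D^{-1/2}XD^{-1/2}\succeq\frac12I$. Hence $\omega\le\sum a_i$.

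Conversely, let $X\succeq0$ lie in $\mathcal P_\eta$. Put $u_i=\max\{1,X_{ii}\eta^{-a_i}\}$ and $u=\max u_i$. If $a_i\in\{0,1\}$, then $u_i\le2$. Otherwise $X_{jk}^2\le X_{jj}X_{kk}$ gives $u_i\le3n\sqrt{u_ju_k}$, and so

$$u/u_k\le9n^2(u/u_i)^2 .$$

Start at an index with $u_i=u$ and pass repeatedly from $i$ to $k$. Within $n$ steps we reach an index with $a_i\in\{0,1\}$, so $u$ is bounded in terms of $n$. Hadamard's inequality now gives $\omega\ge\sum a_i$. By Theorem 10, $\kappa=\sum a_i$ on the first cell.

**2. A continuum of limits.** Let $n=5$ and $p^2+s^2=\frac12$. Minimize $X_{22}$ subject to

$$X_{11}=1,\qquad X_{33}=0,\qquad X_{55}=2pX_{12}+2sX_{34}.$$

Define

$$B(u,p)=\begin{pmatrix}u&p\sqrt t\\ p\sqrt t&(1+p^2)t/u\end{pmatrix},\qquad\text{so that}\qquad tB(u,p)^{-1}=\begin{pmatrix}(1+p^2)t/u&-p\sqrt t\\ -p\sqrt t&u\end{pmatrix}.$$

Then

$$X=B(1+\eta,p)\oplus B(\eta,s)\oplus(\sqrt t+\eta),\qquad S=tB(1+\eta,p)^{-1}\oplus tB(\eta,s)^{-1}\oplus(\sqrt t+\eta)$$

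form an $\eta$-pair. For every exponent $x\in(0,1)$ we have $XS/t\to I$. By Lemma 2, $\kappa(x)=2+2s^2$, which takes every value in $[2,3]$. Appending an index $i$ with the constraint $X_{ii}=0$ adds the blocks $\eta$ and $t/\eta$ to the center, and so adds 1 to $\kappa$.

**3. The least positive critical exponent.** Following Sturm [14], minimize $-X_{1n}$ subject to

$$X_{11}=1,\qquad X_{22}=0,\qquad X_{i+1,i+1}=X_{1i}\quad(2\le i<n).$$

The feasible set is a single point. So the dual is strictly feasible, and $\nu^*\ge1/N$.

The positive semidefinite matrices in $\mathcal P_\eta$ satisfy $X_{1i}^2\le(1+\eta)X_{ii}$, and a rank one matrix attains equality for all $i$ with $X_{1i}\ge0$. So they are uniformly bounded for small $\eta$, and their largest $X_{1n}$ is $(1+o(1))\eta^{1/N}$.

Let $X'$ attain the corresponding maximum in $\mathcal P_{2\eta}$, and let $(X,S)$ be an $\eta$-pair with $X\bullet S=0$. From $(X'-X-\eta I)\bullet(S-C-\eta I)=0$ we get

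$$\eta\,\mathrm{tr}\,S\ge X'_{1n}-X_{1n}-O(\eta)\ge(2^{1/N}-1-o(1))\,\eta^{1/N}.$$

Hence $\nu^*=2^{1-n}$, and $\kappa=\infty$ on every cell but the first. Since $\nu_0\to1/\lambda$ as $\alpha,\sigma_1\to0$, Theorem 11(2) shows that the number $2^{n-1}$ in Theorem 11(1) cannot be lowered uniformly in the other parameters.

**4. A jump between finite values.** Let $n=3$. Minimize $X_{33}$ subject to $X_{11}=1$, $X_{22}=0$ and $X_{33}=6X_{12}$. These are the constraints of Problem 1 for the list $(0,1,\frac12)$, and the dual is strictly feasible. So $\kappa=\frac32$ on the first cell.

For exponents in $(\frac12,1)$, take $S=\mathrm{diag}(t,t/\eta,1+\eta)$. Take $X$ with diagonal $(1+\eta,\eta,t)$, with $X_{12}=X_{21}=(t-\eta)/6$, and with other entries zero. This is eventually an $\eta$-pair, and the eigenvalues of $XS/t$ tend to 1 because $t^2/\eta\to0$. By Lemma 2, $\kappa=1$ there.

By continuity in $t$, some sequence with exponent in $(0,1)$ has $K=\frac54$ throughout. So Theorem 9 would be false if no exponents were excluded.

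**Corollary 12** *Every element of (4) is the value of $\kappa$ on a cell for some pair. Every rational element occurs on the first cell for a pair with feasible primal and strictly feasible dual.*

**Proof:** Combine Lemma 4 with Problems 1, 2 and 3. ∎

## 6.2 Some Observations

1. The limit determines the speed of the trajectory in the barrier metric. Let $\nu\notin\mathcal F$ be rational with $0<\nu<\nu^*$, and let $t=\eta^\nu$. Then $\eta\,\mathrm{tr}(\dot X+\dot S)/t=\dot K-(1-\nu)K$. Also $\dot K\to0$, since $K$ is a bounded Puiseux series. So (12) gives
$$\|X^{-1/2}\dot XX^{-1/2}\|_F^2+\|S^{-1/2}\dot SS^{-1/2}\|_F^2\ \to\ n\nu^2+2(1-\nu)\kappa(\nu).$$
The first term is the squared speed of a feasible central path with $t=\eta^\nu$, found by Nesterov and Todd [9]. The second is the cost of removing the infeasibility.

2. For linear programs, the largest supports of nonnegative vectors in a subspace and in its orthogonal complement have sizes that add up to $n$. This fails for ranks of semidefinite matrices, but it holds for the fractional rank $n-\omega$. Write $\omega(L)$ for the exponent in (18) when $U=0$. Then
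$$\omega(L)+\omega(L^\perp)=n .$$
Indeed, with $U=C=0$ every $\eta$-pair satisfies $X\bullet S=\eta\,\mathrm{tr}(X+S)-n\eta^2$. So the center at $t=\eta$ is bounded, and $\mathrm{tr}(X^{-1}X')=X'\bullet S/\eta=O(1)$ for all $X'$ admitted in (18). Hence $\det X\asymp\eta^{\omega(L)}$. By symmetry $\det S\asymp\eta^{\omega(L^\perp)}$, and $\det X\det S=\eta^n$.

3. If $\kappa<2$ on a cell, then by Corollary 8 and Lemma 4 one limit in (17) is zero and the other has rank at most one. The Frobenius norm ratio of Step 3, evaluated at the centers, then has the same limit as the trace ratio.

# 7 Conclusions and Future Work

For pairs in which neither problem is strongly infeasible, the stopping ratio of the centers has a limit for all but finitely many exponents in $(0,1)$. Away from fractions with denominator at most $2^{n-1}$, the possible limits form a discrete sequence below 2 and a continuum from 2 on. Under the hypotheses of Theorem 11(3), formula (20) lets one estimate the limit from the objective gap and the complementarity alone. Theorem 11(1) also shows that, for large $\lambda$ and $\rho$, the test does not detect unattained optima in feasible pairs without duality gap. This agrees with Theorem 15 of [6], which promises either a stop or an approximate solution.

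The results are asymptotic, and we have not tested them numerically. The condition $\lambda>2^{n-1}$ is a worst case requirement that forces very short steps, although $\lambda>2$ suffices in the equality case of Theorem 10(2). It remains to determine which step functions $\kappa$ occur, and to describe the ratio at the excluded exponents. The latter case arises in [6] itself, whose choice $\lambda=1$, $\sigma=\frac12$ corresponds for short steps to the exponent $\frac12$.
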